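\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\hh}{\mathcal{H}}
\newcommand{\la}{\lambda}
\newcommand{\df}{\mathsf{df}}
\newcommand{\bias}{\mathsf{b}}
\newcommand{\dd}{\mathsf{d}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\hEx}{\widehat{\mathcal{E}}}
\newcommand{\Hb}{\mathbf{H}}
\newcommand{\Sm}{\mathbf{S}}
\newcommand{\Ab}{\mathbf{A}}
\newcommand{\Gb}{\mathbf{G}}
\newcommand{\Pj}{\mathbf{P}}
\newcommand{\Id}{\mathbf{I}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\dist}{dist}
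\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Kernel Logistic Regression at the Effective Dimension of the Hessian,\\ for Any Condition Number}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study logistic and softmax regression with a kernel bounded by $R^2$, when the norm $B$ of the target may be large and the regularization level $\la$ far below $1/n$. Existing bounds in terms of the effective dimension $\df_\la$ of the Hessian need localization conditions that fail in this regime. Existing Nystr\"om guarantees use the effective dimension of the covariance, which can be much larger.
We give a scheme that draws Nystr\"om centers where the current predictor errs, minimizes a convex minorant of the loss on their span, and averages clipped scores. For well-specified models with a fixed number of classes and for \emph{every} $\la>0$, its excess risk is at most $\la B^2+D/n$, with $D$ centers and $nD$ kernel values, all up to logarithmic factors. Here $D=1+\df_\la+\Gamma(B)$, and $\Gamma(B)\le R^2B^2$ is a margin dimension that depends on neither $\la$ nor $n$.
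For two classes, and again up to logarithmic factors, we prove that the term $\Gamma(B)/n$ is necessary for every bounded kernel. If the ball of radius $B$ contains the constant function $1$, the scheme is minimax over the distributions of given norm and noise level. Finally, centers chosen without the labels may have to number nearly $n$ on problems where the scheme uses polylogarithmically many.
\end{abstract}

\section{Introduction}

For kernel least squares, a single number governs both statistics and computation. If $\df_\la$ is the effective dimension at regularization level $\la$, then the variance is of order $\df_\la/n$, and about $\df_\la$ Nystr\"om centers preserve the accuracy of the full estimator \cite{rudi15,rudi17}. For logistic regression the natural counterpart is the effective dimension of the \emph{Hessian} of the risk at the optimum. The Hessian gives weight only to inputs whose label is uncertain, so its effective dimension is small on problems with little noise.

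Marteau-Ferey, Bach and Rudi \cite{mbr19}, building on \cite{mobr19}, set out to obtain the least-squares picture for ill-conditioned logistic and softmax regression. They designed a globally convergent Newton method, combined it with a Nystr\"om projection, and bounded the excess risk by $\bias_\la^2+\df_\la/n$, where $\bias_\la^2\le\la B^2$ is a bias term and $B$ bounds the norm of the target. Two obstacles keep this result away from the problems that motivated it.

(1) The statistical analysis is confined to a Dikin ellipsoid, in which the risk is nearly quadratic. For features of norm at most $R$, it requires
\begin{equation}\label{eq:dikin}
\df_\la/n\lesssim \la/R^2,\qquad \bias_\la^2\lesssim\la/R^2,\qquad n\gtrsim R^2/\la .
\end{equation}
When $\la$ balances $\la B^2$ and $\df_\la/n$, the first condition reads $RB\lesssim1$. The third excludes condition numbers above $n$, whereas cross-validation in \cite{mbr19} selects $\la=10^{-10}$ on a data set of $5\times10^6$ points.

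(2) The formal statements, in Appendix~D of \cite{mbr19}, draw the centers from the \emph{covariance} operator, and their number is governed by its effective dimension. This is comparable to $\df_\la$ only up to a factor exponential in $RB$.

In this paper we remove both obstacles, at the price of logarithmic factors and of one additive term that we show to be unavoidable. The term is the \emph{margin dimension}
\[
\Gamma(B)=\inf_V\Big\{\dim V+B^2\sup_x\dist(\phi(x),V)^2\Big\},
\]
where $\phi$ is the feature map and $V$ ranges over finite-dimensional subspaces. It is at most $R^2B^2$, and at most $d$ in dimension $d$.

\paragraph{Contributions.} The following statements concern bounded kernels and a fixed number of classes, and hold up to factors polynomial in $\log(n(1+RB))$.
\begin{itemize}
\item[$(a)$] For well-specified models and every $\la>0$, we reach excess risk $\la B^2+D/n$ with high probability, where $D=1+\df_\la+\Gamma(B)$. We use $D$ centers and $nD$ kernel values, and none of the conditions \eqref{eq:dikin}. Under the third condition alone, $\la B^2$ improves to $\bias_\la^2$. For arbitrary distributions the bound holds in expectation, after adding a constant times the approximation error (Thm.~\ref{thm:main}).
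\item[$(b)$] For two classes and every kernel with $\Gamma(B)\ge6$, no estimator has excess risk below $\min\{1,\Gamma(B)/n\}$ on all problems with $\df_\la\le1$ and $\la B^2\le1/n$. If the ball of radius $B$ contains the constant function $1$, we determine the minimax rate as a function of the kernel, the norm and the noise level, and our scheme attains it (Cor.~\ref{cor:noise} and Thm.~\ref{thm:lower}).
\item[$(c)$] The centers must depend on the labels. On a simple family of problems, polylogarithmically many centers suffice for our scheme, while any choice made from the inputs alone needs nearly $n$ to be as accurate (Prop.~\ref{prp:oblivious}).
\end{itemize}
Our predictor is improper: it is an average of $O(\log^2 n)$ clipped kernel expansions. The scheme takes $B$ and the number of centers as inputs. The logarithmic factors are large, and we make no claim about practical performance.

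\subsection{Comparison to related work}

\paragraph{Bounds through the Hessian.} Self-concordant analyses \cite{bach10,mobr19,mbr19} give bounds in terms of the Hessian under localization conditions such as \eqref{eq:dikin}. Where they apply, they have fewer logarithmic factors than ours, and those of \cite{mobr19,mbr19} also compare with the best element of a misspecified model. Sharp sample size conditions are known in finite dimension for Gaussian and other regular designs \cite{clm24}.

\paragraph{Improper logistic regression.} Improper predictors avoid exponential constants \cite{foster18}; see \cite{qrz24,dcz26} for recent results in finite dimension. For kernels, Mourtada and Ga\"iffas \cite{mg22} obtain $\la B^2$ plus an effective dimension over $n$, for $\la\gtrsim R^2/n$. J\'ez\'equel, Gaillard and Rudi \cite{jgr20} obtain a regret bound with an extra factor $B$. Both are exact oracle inequalities under misspecification. Both use the effective dimension of the covariance, and so do not improve when the noise is small.

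\paragraph{Small noise.} The optimistic rate $RB\sqrt{v/n}+R^2B^2/n$ of \cite{sst10}, where $v$ measures the noise, corresponds to the choice $V=\{0\}$ in our Cor.~\ref{cor:noise}. Minimax rates for conditional density estimation can be expressed through Hellinger entropy, with estimators built on covers \cite{bfr23}. Shattering by balls of kernel spaces is studied in \cite{mendelson02}.

\paragraph{Choice of centers.} The analysis of Nystr\"om methods for convex Lipschitz losses in \cite{dv21} also rests on the covariance. Centers that depend on the labels appear in the import vector machine \cite{zh05} and in online kernel learning \cite{clv17}. Our rule is adaptive residual sampling \cite{dv06}, also called randomly pivoted Cholesky \cite{cetw25}, in its rejection form \cite{em23}, with the weights of local case-control sampling \cite{fh14}. Our outer loop follows LogitBoost \cite{fht00} and the use of boosting for compression \cite{freund95}, and our deviation bound is a compression argument \cite{lw86}. The main new ingredient is a minorant of the loss whose curvature is bounded \emph{everywhere} by the current probability of error.

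\section{Background: softmax regression and generalized self-concordance}

\paragraph{Setting.} We observe $n$ independent copies of a pair $(X,Y)\in\X\times\{1,\dots,k\}$, with $k\ge2$. Let $p^*(x)\in\R^k$ be the law of $Y$ given $X=x$. The loss of a score $z\in\R^k$ is $\ell(z,y)=\log\sum_ce^{z_c}-z_y$. The excess risk of $F:\X\to\R^k$ over the Bayes predictor is
\[
\Ex(F)=\E\big[\ell(F(X),Y)+\log p^*_Y(X)\big]\ge0 .
\]
The feature map $\phi$ takes values in a separable Hilbert space $\hh$, and $\|\phi(x)\|\le R$. An element $g\in\hh^k$ defines the scores $g(x)=(\langle g_c,\phi(x)\rangle)_{c\le k}$. Operators on $\hh$ act on $\hh^k$ componentwise. We write $\|g\|_{\Ab}^2=\sum_c\langle g_c,\Ab g_c\rangle$ and $\Ab_\mu=\Ab+\mu\Id$. The model is \emph{well specified with target $g$} if $\Ex(g)=0$.

\paragraph{Effective dimensions.} For a positive trace-class operator $\Ab$, let $\df_\mu(\Ab)=\Tr(\Ab\Ab_\mu^{-1})$. The operator $\Ab\Ab_\mu^{-1}$ is below both $\Id$ and $\Ab/\mu$. Hence, for every subspace $V$ with orthogonal projector $\Pj_V$,
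\begin{equation}\label{eq:split}
\df_\mu(\Ab)\le\dim V+\Tr\big((\Id-\Pj_V)\Ab\big)/\mu .
\end{equation}

\begin{definition}[Hessian and margin dimensions]
Let $\rho(V)=\sup_{x\in\X}\dist(\phi(x),V)$, and set
\[
\Hb=\E\big[(1-\|p^*(X)\|^2)\,\phi(X)\otimes\phi(X)\big],\quad \df_\la=\df_\la(\Hb),\quad
\Gamma(B)=\inf_V\big\{\dim V+B^2\rho(V)^2\big\}.
\]
\end{definition}
For $k=2$, $\Hb$ is twice the Hessian of the usual logistic risk at the Bayes predictor. In general it is the partial trace of the Hessian over the classes.

\paragraph{Newton methods.} A convex, three times differentiable function $f$ is \emph{generalized self-concordant} (GSC) with parameter $R'$ if $|\nabla^3f(\theta)[h,w,w]|\le R'\|h\|\,\nabla^2f(\theta)[w,w]$ for all $\theta,h,w$. A Newton step is \emph{approximate} if its relative error is at most $1/7$ in the norm of the regularized Hessian. We use the following result as a subroutine.

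\begin{theorem}[{\cite[Thm.~1]{mbr19}}]\label{thm:mbr}
Let $f$ be GSC with parameter $R'$, let $\nu,\epsilon>0$, and let $\theta_\nu$ minimize $f+\frac\nu2\|\cdot\|^2$. This function can be minimized to accuracy $\epsilon$ with a number of approximate Newton steps of order
\[
(1+R'\|\theta_\nu\|)\log\big(2+R'\|\nabla f(0)\|/\nu\big)+\log\big(2+\nu/(\epsilon R'^2)\big).
\]
\end{theorem}

\section{A globally convergent scheme with local curvature}

A Nystr\"om space adapted to the Hessian neglects the points that are currently classified with confidence. A function in that space can be badly wrong on those points, and then its loss is large. We handle this in two steps. First, we minimize a minorant of the loss, which charges little for such errors. Second, we move the scores so little that the minorant and the loss agree at the new point. Since the scores are clipped, this small move still covers a fraction of order $1/\log(kn)$ of the way.

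\paragraph{A minorant of the loss.} Let $\ell_0(u)=\log(1+e^{-u})$, and let $\omega_y(z)=z_y-\log\sum_{c\ne y}e^{z_c}$ be the log-odds of class $y$. Then $\ell(z,y)=\ell_0(\omega_y(z))$. Fix a label $y$ and a current score $z_0$. Set $u_0=\omega_y(z_0)$, and let
\[
\alpha=1/(1+e^{u_0})
\]
be the probability that $z_0$ gives to the wrong classes. Let $\psi_0$ be the $C^2$ function such that
\begin{equation}\label{eq:psi}
\psi_0=\ell_0\ \text{ on }[u_0-1,\infty),\qquad
\psi_0''(u)=\frac{\ell_0''(u)}{\cosh^2(u_0-1-u)}\ \text{ for }u\le u_0-1 .
\end{equation}
We call $\psi=\psi_0\circ\omega_y$ the \emph{minorant at $(z_0,y)$}.

\begin{lemma}\label{lm:psi}
The function $\psi$ is convex, $\sqrt2$-Lipschitz and GSC with parameter $11$. For all $z\in\R^k$, we have $\psi(z)\le\ell(z,y)$ and $\nabla^2\psi(z)\preceq18\alpha\Id$.
\end{lemma}

For $T\ge1$, define $\clip:\R^k\to[-T,0]^k$ by $\clip(z)_c=\max\{z_c-\max_{c'}z_{c'},\,-T\}$.

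\begin{lemma}[Descent]\label{lm:descent}
Let $z_0\in[-T,0]^k$ and $\eta=1/(2T)$. For all $z\in\R^k$,
\[
\ell\big((1-\eta)z_0+\eta\clip(z),\,y\big)\le(1-\eta)\,\ell(z_0,y)+\eta\big(\psi(z)+ke^{-T}\big).
\]
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:psi}. Suppose that we find a function that does as well as a comparator on the sum of the minorants. Then one step reduces the gap to the loss of that comparator by a factor $1-\eta$, up to the clipping error. This rate involves no norm and no condition number.

\paragraph{Selecting the centers.} Consider inputs $x_1,\dots,x_m$ with weights $\alpha_i\in[0,1]$. By Lemma~\ref{lm:psi}, the average of the minorants is smooth with respect to
\[
\Sm=\frac1m\sum_{i=1}^m\alpha_i\,\phi(x_i)\otimes\phi(x_i),
\]
so the centers need only capture $\Sm$. The procedure $\texttt{select}(M,N)$ starts with no center, and maintains the projector $\Pj$ on the span of the features of the centers. In each \emph{trial} it draws $i$ uniformly and makes $x_i$ a center with probability $\alpha_i\|(\Id-\Pj)\phi(x_i)\|^2/R^2$. It stops after $M$ centers or $N$ trials, or when all these probabilities vanish.

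\begin{lemma}[Selection]\label{lm:select}
Let $\|g\|\le B$, $\mu>0$ and $d\ge\max\{1,\df_\mu(\Sm)\}$. With probability at least $1-nR^2B^2\big(e^{-M/(2d)}+e^{-N\mu/R^2}\big)$, some projector $\Pj$ visited by $\texttt{\upshape select}(M,N)$ satisfies
\[
\|g-\Pj g\|_{\Sm}^2\le2\mu^2\|g\|^2_{\Sm_\mu^{-1}}+1/n .
\]
\end{lemma}

The proof is in Appendix~\ref{app:select}. The procedure does not know $\mu$, so the analysis is free to choose it at each round. We can now state the scheme.

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
\textbf{Clipped Minorant Scheme}\\[2pt]
\emph{Input:} the sample, a radius $B>0$ and a number $M\ge1$ of centers per round.\\
Set $T=\log(kn)$, $\eta=1/(2T)$, $K=\lceil8T^2\rceil$ and $m=\lfloor n/K\rfloor$. Fix an integer $N\ge mR^2B^2/M$, or $N=\infty$. Start from $F_0=0$.\\[2pt]
For $t=0,\dots,K-1$, take a block $(x_i,y_i)_{i\le m}$ of unused observations.
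\begin{enumerate}
\item Let $\alpha_i$ and $\psi_i$ be the error probability and the minorant at $(F_t(x_i),y_i)$. Set $\Psi(\theta)=\frac1m\sum_i\psi_i(\theta(x_i))$.
\item Run $\texttt{select}(M,N)$. Let $\hh_t$ be the span of the features of its centers.
\item Find $\theta_t\in\hh_t^k$ with $\|\theta_t\|\le5B$ and
$\Psi(\theta_t)\le\min\{\Psi(\theta):\theta\in\hh_t^k,\ \|\theta\|\le B\}+1/n$.
\item Set $F_{t+1}(x)=(1-\eta)F_t(x)+\eta\clip(\theta_t(x))$.
\end{enumerate}
\emph{Output:} $F_K$.
\end{minipage}}
\end{center}

\section{Guarantees in the non-parametric setting}

We assume $n\ge K$, so that the blocks are not empty. For $\delta\in(0,1)$ we write
\[
\Lambda=\log\big(kn(1+RB)/\delta\big).
\]

\begin{theorem}[Risk for any condition number]\label{thm:main}
There are absolute constants $c_1,c_2$ with the following property. Let $\la>0$, let $g\in\hh^k$ satisfy $\|g\|\le B$, and run the scheme with
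\[
M\ge c_1\Lambda^2\big(1+\df_\la+\Gamma(B)\big).
\]
Set $\bias^2=\la^2\|g\|^2_{\Hb_\la^{-1}}$ if $\la\ge c_1\Lambda^3R^2/n$, and $\bias^2=\la\|g\|^2$ otherwise.
\begin{itemize}
\item[(i)] If $\Ex(g)=0$, then with probability at least $1-\delta$,
\[
\Ex(F_K)\le c_2\Big(\Lambda\,\bias^2+\Lambda^6\,\frac{kM}{n}\Big).
\]
\item[(ii)] For any distribution, taking $\delta=1/n$,
\[
\E\,\Ex(F_K)\le16\,\Ex(g)+c_2\Big(\Lambda\,\bias^2+\Lambda^6\,\frac{kM}{n}\Big).
\]
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:main}. In both cases $\bias^2\le\la B^2$, and for two classes the first expression is, up to a constant, the bias $\bias_\la^2$ of \cite{mbr19}. Note that $\la$ is not an input: for a given $M$, the bound holds for each admissible $\la$. Part (ii) does not need the risk to have a minimizer in $\hh^k$, and allows deterministic labels.

The margin dimension arises as follows. If $F_t$ has excess risk $e$, the mean of $\Sm$ is at most $2\Hb$ plus the covariance of a measure of mass $2e$. To make progress, it suffices to resolve $\Sm$ at a level $\mu\approx e/B^2$. At that level, \eqref{eq:split} bounds the effective dimension of the second part by about $\Gamma(B)$, whatever the value of $e$. The levels $\mu$ decrease with the risk, much as the regularization decreases in \cite{mbr19}.

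\paragraph{Computational cost.} We count a kernel evaluation as one operation. The notation $\widetilde O$ hides powers of $\Lambda$ and of $k$.

\begin{proposition}\label{prp:cost}
The output $F_K$ has at most $KM$ centers, and the scheme reads at most $n(KM+1)$ distinct kernel values. It can be implemented in either of two ways:
\begin{itemize}
\item[(i)] with success probability $1-\delta$, in time $\widetilde O\big((1+RB)^2nM+(1+RB)M^3\big)$ and memory $\widetilde O(n+M^2)$;
\item[(ii)] in time $\widetilde O(nM^3)$, which depends on $RB$ only through $\Lambda$ and $M$.
\end{itemize}
\end{proposition}

The proof is in Appendix~\ref{app:cost}. For fixed $RB$, implementation (i) has the $nM+M^3$ cost of the algorithm of \cite{mbr19}, with $M$ now set by the Hessian.

\paragraph{Rates in terms of the noise level.} We call $\E[1-\|p^*(X)\|^2]$ the \emph{noise level}. It lies between the Bayes classification error and twice that error. Let
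\[
\dd_n(B,v)=\inf_V\big\{\dim V+B\rho(V)\sqrt{vn}+B^2\rho(V)^2\big\}.
\]

\begin{corollary}\label{cor:noise}
Suppose that the model is well specified, with a target of norm at most $B$ and noise level at most $v$. Let $\delta=1/n$, $D=1+\dd_n(B,v)$ and $M=\lceil3c_1\Lambda^2D\rceil$. Then $\E\,\Ex(F_K)=O(k\Lambda^8D/n)$.
\end{corollary}
\begin{proof}
Take $V$ for which the expression defining $\dd_n$ is at most $D$, and let $\la=D/(nB^2)$. By \eqref{eq:split}, $\df_\la\le\dim V+v\rho(V)^2/\la\le2D$. Moreover $1+\Gamma(B)\le D$ and $\bias^2\le D/n$. Apply Thm.~\ref{thm:main}(ii).
\end{proof}

For example, suppose that the best subspace of dimension $j$ has $\rho(V)^2$ of order $j^{1-\beta}$, with $\beta>1$. This is the case for the Sobolev kernel of order $s$ on a cube of dimension $p<2s$, with $\beta=2s/p$. For $B\ge1$, the rate is then, up to logarithmic factors,
\[
(vB^2)^{\frac1{1+\beta}}\,n^{-\frac\beta{1+\beta}}+B^{2/\beta}/n .
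\]
An analysis through the covariance gives the first term with $v$ replaced by $1$. Both the risk and the number of centers therefore improve polynomially as the noise decreases.

\section{Lower bounds}

In this section $k=2$. Estimators are arbitrary: they may be randomized or improper, and there is no limit on computation. The proofs are in Appendix~\ref{app:lower}.

\begin{theorem}[Optimality for every kernel]\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $\phi$ be any feature map bounded by $R$, let $B>0$ and $n\ge2$, and set $L=2\log(300n(1+RB)^2)$.
\begin{itemize}
\item[(i)] Suppose that $\Gamma(B)\ge6$. For every estimator $\widehat F$ there are a well-specified distribution, with target $\|g\|\le6LB$, and a level $\la>0$ such that
\[
\df_\la\le1,\qquad\la\|g\|^2\le1/n,\qquad\E\,\Ex(\widehat F)\ge c\min\{1,\Gamma(B)/n\}.
\]
\item[(ii)] Suppose that $\langle e_0,\phi(\cdot)\rangle\equiv1$ for some $e_0$ with $\|e_0\|\le B$. Let $v\in[1/n,1]$ satisfy $\dd_n(B,v)\ge6$. For every estimator $\widehat F$ there is a well-specified distribution, with target $\|g\|\le7LB$ and noise level at most $v$, such that
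\[
\E\,\Ex(\widehat F)\ge c\min\{1,\dd_n(B,v)/n\}.
\]
\end{itemize}
\end{theorem}

Multiplying $B$ by $a\ge1$ multiplies $\Gamma$ and $\dd_n$ by at most $a^2$, so the larger norm costs only logarithmic factors. Part (i) thus shows that no estimator satisfies the bound $\la B^2+\df_\la/n$ unconditionally, and that the correction in Thm.~\ref{thm:main} has the right size. Under the assumptions of part (ii), Cor.~\ref{cor:noise} shows that the minimax rate is $\min\{1,\dd_n(B,v)/n\}$, up to logarithmic factors.

Finally, call an estimator \emph{oblivious with $M$ centers} if it chooses $\bar x_1,\dots,\bar x_M$ without seeing the labels, and then outputs a function of the vector $(\langle\phi(x),\phi(\bar x_j)\rangle)_{j\le M}$. This function may depend on the whole sample. Uniform sampling and covariance leverage scores both give oblivious estimators.

\begin{proposition}\label{prp:oblivious}
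Consider the kernel $1+\mathbf 1_{x=x'}$ on the positive integers. For all $M\ge1$ and $n\ge K$, there is a family of well-specified distributions with two properties. On each of them, the scheme reaches expected excess risk $(\log n)^{O(1)}/n$ with $(\log n)^{O(1)}$ centers. Every oblivious estimator with $M$ centers has expected excess risk at least $1/(16(M+1))$ on one of them.
\end{proposition}

\newpage
\appendix
\section*{Organization of the Appendix}
\begin{itemize}
\item[\textbf{\ref{app:psi}.}] \textbf{Properties of the minorant.} Proofs of Lemmas~\ref{lm:psi} and~\ref{lm:descent}.
\item[\textbf{\ref{app:select}.}] \textbf{Selecting the Nystr\"om centers.} Proof of Lemma~\ref{lm:select}.
\item[\textbf{\ref{app:main}.}] \textbf{Proof of the risk bound.} The analysis of one round, then Thm.~\ref{thm:main}.
\item[\textbf{\ref{app:cost}.}] \textbf{Implementation.} Proof of Prop.~\ref{prp:cost}.
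\item[\textbf{\ref{app:lower}.}] \textbf{Proofs of the lower bounds.} Thm.~\ref{thm:lower} and Prop.~\ref{prp:oblivious}.
\end{itemize}
We write $\sigma(u)=1/(1+e^{-u})$. The letter $C$ denotes absolute constants that may change from line to line.

\section{Properties of the minorant}\label{app:psi}

\begin{proof}[Proof of Lemma~\ref{lm:psi}]
\textbf{1. The scalar function.} We have
\[
|\ell_0'''|\le\ell_0'',\qquad \ell_0''(u)\le-\ell_0'(u)=\sigma(-u)\le\alpha e^{(u_0-u)_+}.
\]
The factor $s\mapsto\cosh^{-2}(s_+)$ is $C^1$, is at most $1$, and has logarithmic derivative bounded by $2$. Hence $\psi_0$ is $C^3$, $0<\psi_0''\le\ell_0''$ and $|\psi_0'''|\le3\psi_0''$. Integrating from $u_0-1$ gives
\begin{equation}\label{eq:order}
\ell_0'\le\psi_0'\le0,\qquad\psi_0\le\ell_0 .
\end{equation}
Integrating $|\psi_0'''|\le3\psi_0''$ from $+\infty$ gives $\psi_0''\le3|\psi_0'|$.

On $[u_0-1,\infty)$, both $\psi_0''$ and $|\psi_0'|$ are at most $e\alpha$. At $u=u_0-1-s$ with $s\ge0$, we have $\psi_0''(u)\le e\alpha\,e^s/\cosh^2s$. The function $e^s/\cosh^2s$ is at most $1.3$ and has integral $1+\pi/2$ on $[0,\infty)$. Therefore $\psi_0''\le4\alpha$ and $|\psi_0'|\le e(2+\pi/2)\alpha\le10\alpha$ everywhere.

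\textbf{2. The composition.} Fix $z$, and let $q$ be the law on $\{c\ne y\}$ proportional to $e^{z_c}$. For $w\in\R^k$ put $\dot w=w_y-\E_qw$. This is the derivative of $\omega_y$ along $w$, and $|\dot w|\le\sqrt2\|w\|$. Since $|\psi_0'|\le1$, $\psi$ is $\sqrt2$-Lipschitz. Next,
\[
\nabla^2\psi[w,w]=\psi_0''\,\dot w^2+|\psi_0'|\Var_q(w)\in\big[0,\,18\alpha\|w\|^2\big].
\]
Finally,
\begin{align*}
\nabla^3\psi[h,w,w]={}&\psi_0'''\,\dot h\dot w^2-\psi_0''\big(\dot h\Var_q(w)+2\dot w\Cov_q(h,w)\big)\\
&+|\psi_0'|\,\E_q\big[(h-\E_qh)(w-\E_qw)^2\big].
\end{align*}
Both $|\dot h|$ and $|h_c-\E_qh|$ are at most $2\|h\|$, and $2|\dot w\Cov_q(h,w)|\le\|h\|(\dot w^2+\Var_q(w))$. With Step~1, the absolute value of the third derivative is at most
\[
\|h\|\big(7\psi_0''\dot w^2+11|\psi_0'|\Var_q(w)\big)\le11\|h\|\,\nabla^2\psi[w,w].\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:descent}]
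Adding a constant to all coordinates of $z$ changes nothing, so assume $\max_cz_c=0$. Let $\bar z=\clip(z)$. Then $\bar z_y\ge z_y$ and $\sum_ce^{\bar z_c}\le(1+ke^{-T})\sum_ce^{z_c}$, so $\ell(\bar z,y)\le\ell(z,y)+ke^{-T}$. By \eqref{eq:order},
\[
\psi(\bar z)-\psi(z)\le\big(\ell(\bar z,y)-\ell(z,y)\big)_+\le ke^{-T}.
\]
Let $z'=(1-\eta)z_0+\eta\bar z$. Then $\|z'-z_0\|_\infty\le\eta T=1/2$, so $\omega_y(z')\ge u_0-1$. Thus $\psi$ equals $\ell(\cdot,y)$ at both $z'$ and $z_0$. The claim follows from the convexity of $\psi$.
\end{proof}

\section{Selecting the Nystr\"om centers}\label{app:select}

\begin{proof}[Proof of Lemma~\ref{lm:select}]
Let the trials continue forever, and set $\beta=\|g\|^2_{\Sm_\mu^{-1}}$. To a state $\Pj$ associate
\[
\Ab=(\Id-\Pj)\Sm(\Id-\Pj),\qquad w=\Tr\Ab,\qquad p=\|g-\Pj g\|^2,\qquad r=\|g-\Pj g\|_{\Sm}^2 .
\]
Both $w$ and $p$ are non-increasing along the process, and $r\le pw\le B^2R^2$. Call a state \emph{bad} if $r>2\mu^2\beta+1/n$. We show that $pw$ contracts in bad states.

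\textbf{1. Two inequalities.} By Cauchy--Schwarz, $p^2=\langle g-\Pj g,g\rangle^2\le(r+\mu p)\beta$. If $r\le\mu p$, this gives $p\le2\mu\beta$, hence $r\le2\mu^2\beta$. So $r>\mu p$ in a bad state.

The nonzero eigenvalues of $\Ab$ are those of $\Sm^{1/2}(\Id-\Pj)\Sm^{1/2}\preceq\Sm$, so $\df_\mu(\Ab)\le d$. Cauchy--Schwarz on these eigenvalues gives $w^2\le d\,(\Tr\Ab^2+\mu w)$. Hence, in a bad state,
\[
\kappa:=\max\Big\{\frac rp,\frac{\Tr\Ab^2}{w}\Big\}\ge\max\Big\{\mu,\frac wd-\mu\Big\}\ge\max\Big\{\mu,\frac w{2d}\Big\}.
\]

\textbf{2. Contraction.} A trial succeeds with probability $w/R^2$. Accepting $x_i$ adds to $\Pj$ the projector on $(\Id-\Pj)\phi(x_i)$, so the expected increment of $\Pj$ in one trial is $\Ab/R^2$. The expected decrements of $p$ and $w$ are therefore $r/R^2$ and $\Tr\Ab^2/R^2$. Since neither quantity can increase, the expected decrement of $pw$ is at least $pw\,\kappa/R^2$.

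From a bad state, one trial thus multiplies $pw$ in expectation by at most $1-\mu/R^2$. Conditionally on success, the factor is at most $1-\kappa/w\le1-1/(2d)$.

\textbf{3. Conclusion.} In a bad state $pw>1/n$. By Markov's inequality, the states after $0,\dots,N$ trials are all bad with probability at most $nR^2B^2e^{-N\mu/R^2}$. Likewise, the states after $0,\dots,M$ successes are all bad with probability at most $nR^2B^2e^{-M/(2d)}$. The procedure either visits one of these two lists entirely, or reaches $w=0$, which is not a bad state.
\end{proof}

\section{Proof of the risk bound}\label{app:main}

The assumption $n\ge K$ gives $T\ge1$ and $m\ge n/(2K)$. Every $F_t$ takes values in $[-T,0]^k$, and on this set the loss lies in $[0,2T]$.

Fix a round $t$ and condition on all earlier rounds. Then $F=F_t$ and $e_t=\Ex(F)$ are deterministic, and the block is an i.i.d.\ sample. Let $\hEx$ be the empirical version of $\Ex$ on the block, and write $F_\theta=(1-\eta)F+\eta\clip(\theta(\cdot))$. For a large absolute constant $C_0$, set
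\[
\delta'=\frac\delta{4K},\qquad\tau=\frac4\eta,\qquad\xi=C_0\,\frac{T^2kM\Lambda}{m},\qquad
\mu=\max\Big\{\la,\ \frac\xi{B^2},\ \frac{\eta e_t}{720B^2}\Big\}.
\]
Note that $\log(1/\delta')$ and $\log(2nR^2B^2/\delta')$ are at most $4\Lambda$.

\subsection{Main technical lemmas}

For $I\subseteq\{1,\dots,m\}$, let $\hh_I$ be the span of $(\phi(x_i))_{i\in I}$. Define
\[
\Theta=\bigcup_{|I|\le M}\big\{\theta+bg\ :\ \theta\in\hh_I^k,\ \|\theta\|\le\tau B,\ b\in\{0,1+\tau\}\big\}.
\]

\begin{lemma}[Uniform deviations]\label{lm:dev}
With probability at least $1-\delta'$, every $F'\in\{F\}\cup\{F_\theta:\theta\in\Theta\}$ satisfies $|\hEx(F')-\Ex(F')|\le\frac\eta8\Ex(F')+\xi$.
\end{lemma}
\begin{proof}
\textbf{1. One function.} Fix $F'$ with values in $[-T,0]^k$, and let $Z=\ell(F'(X),Y)+\log p_Y^*(X)$. Then $Z\le2T$, $\E Z=\Ex(F')$ and $\E e^{-Z}\le1$. With $h(u)=e^u-1-u$, the last inequality gives $\E h(-Z)\le\E Z$.

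Let $|s|\le1/(2T)$. For $z\le0$, we have $h(sz)\le s^2h(-z)$. For $0\le z\le2T$, we have $h(sz)\le s^2z^2$ and $h(-z)\ge z^2/(2+z)\ge z^2/(4T)$. Hence
\[
\E e^{sZ}=1+s\E Z+\E h(sZ)\le\exp\big((s+4Ts^2)\E Z\big).
\]
Take $s=\pm\eta/(32T)$. For at most $m$ independent copies of $Z$ and any $u>0$, with probability at least $1-2e^{-u}$,
\begin{equation}\label{eq:one}
\Big|\sum_i(Z_i-\E Z)\Big|\le\frac\eta8\,m\,\E Z+64T^2u .
\end{equation}

\textbf{2. Union bound.} Fix $I$ and $b$, and condition on the observations in $I$. The ball of radius $\tau B$ in $\hh_I^k$ has a $1/(nR)$-net of size at most $(1+2\tau nRB)^{kM}$. The map $\theta\mapsto\ell(F_\theta(x),y)$ is $2R$-Lipschitz, so passing to the net changes $\Ex$ and $\hEx$ by at most $2/n$. Apply \eqref{eq:one} to the observations outside $I$, for each point of the net. There are at most $(m+1)^M$ sets $I$. So with $u=CkM\Lambda$, all these inequalities, and the one for $F$, hold with probability at least $1-\delta'/2$.

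It remains to bound the terms $i\in I$. We have $\mathbb P(-\log p_Y^*(X)>u)\le ke^{-u}$. So with probability at least $1-\delta'/2$, all the values $-\log p^*_{y_i}(x_i)$ are at most $C\Lambda$. The terms $i\in I$ then contribute at most $CM\Lambda$ to the sum. Divide by $m$, and take $C_0$ large enough.
\end{proof}

\begin{lemma}[Dimension of the weighted operator]\label{lm:df}
With probability at least $1-\delta'$, we have $\df_\mu(\Sm)\le C\Lambda\,(1+\df_\la+\Gamma(B))$.
\end{lemma}
\begin{proof}
Let $q(x)$ be the softmax of $F(x)$, and let $\alpha=1-q_Y(X)$. Put $\chi(x)=\sum_c(\sqrt{q_c(x)}-\sqrt{p^*_c(x)})^2$. This squared Hellinger distance is at most the Kullback--Leibler divergence, so $\E\chi(X)\le e_t$. The triangle inequality over the classes $c\ne Y$ gives $\sqrt\alpha\le\sqrt{1-p_Y^*(X)}+\sqrt{\chi(X)}$. Hence
\begin{equation}\label{eq:alpha}
\E[\alpha\mid X]\le2(1-\|p^*(X)\|^2)+2\chi(X).
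\end{equation}

Let $V_1$ be the span of the eigenvectors of $\Hb$ with eigenvalue above $\la$. Then
\[
\dim V_1+\Tr((\Id-\Pj_{V_1})\Hb)/\la\le2\df_\la .
\]
Choose $V_0$ with $\dim V_0+B^2\rho(V_0)^2\le1+\Gamma(B)$. Let $V=V_0+V_1$ and $w_i=\alpha_i\dist(\phi(x_i),V)^2/(m\mu)$. Apply \eqref{eq:split} to the span of $V$ and of the $\phi(x_i)$ with $w_i\ge1$. This gives
\[
\df_\mu(\Sm)\le\dim V+W,\qquad W=\sum_i\min\{1,w_i\}.
\]
By \eqref{eq:alpha} and the definition of $\mu$,
\[
\E W\le\frac{2\Tr((\Id-\Pj_{V_1})\Hb)}{\la}+\frac{2e_t\,\rho(V_0)^2}{\mu}\le4\df_\la+2880\,T\,(1+\Gamma(B)).
\]
The terms of $W$ are independent and lie in $[0,1]$, so $\E e^W\le e^{2\E W}$. Thus $W\le2\E W+\log(1/\delta')$ with probability at least $1-\delta'$.
\end{proof}

\begin{lemma}[Projection error]\label{lm:proj}
If $c_1$ is large enough, then with probability at least $1-3\delta'$ there is an orthogonal projector $\Pj$ with range in $\hh_t$ such that
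\[
\|g-\Pj g\|_{\Sm}^2\le8\bias^2+3\xi+\eta e_t/360 .
\]
\end{lemma}
\begin{proof}
Condition on a block for which Lemma~\ref{lm:df} holds, and let $d$ be its bound. The assumption on $M$ gives $M/(2d)\ge4\Lambda$. Also $N\mu/R^2\ge m\xi/M\ge4\Lambda$. So Lemma~\ref{lm:select} fails with probability at most $\delta'$. Since $1/n\le\xi$, it remains to bound $2\mu^2\|g\|^2_{\Sm_\mu^{-1}}$.

This quantity is always at most $2\mu\|g\|^2$. That suffices unless $\mu=\la\ge c_1\Lambda^3R^2/n$. In this last case we use \cite[Lemma~3.6]{rudi13}: if $\Sm$ is an average of $m$ i.i.d.\ operators $v\otimes v$ with $\|v\|\le R$, and $\la\ge9R^2\log(m/\delta')/m$, then $\Sm_\la\succeq\frac12(\E\Sm+\la\Id)$ with probability at least $1-\delta'$. (The lemma assumes $\la\le\|\E\Sm\|$, and the conclusion is trivial otherwise.) The condition on $\la$ holds for $c_1$ large. Moreover, with $q$ as above,
\[
\E[\alpha\mid X]=1-\langle p^*(X),q(X)\rangle\ge\tfrac12(1-\|p^*(X)\|^2),
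\]
so $\E\Sm\succeq\Hb/2$. Hence $\Sm_\la\succeq\Hb_\la/4$ and $2\la^2\|g\|^2_{\Sm_\la^{-1}}\le8\bias^2$.
\end{proof}

\subsection{Progress in one round}

\begin{proposition}\label{prp:round}
Let $a_t=\hEx(g)_+$. With probability at least $1-\delta/K$,
\[
e_{t+1}\le(1-\eta/4)\,e_t+4\eta\,a_t+C(\bias^2+\xi).
\]
\end{proposition}
\begin{proof}
We work on the events of Lemmas~\ref{lm:dev} and~\ref{lm:proj}. Let $r=\|g-\Pj g\|_{\Sm}^2$ and
\[
\Phi(\theta)=\Psi(\theta)+\frac1m\sum_i\log p^*_{y_i}(x_i)+\frac1n .
\]

\textbf{1. From the minorant to the risk.} Since $ke^{-T}=1/n$, Lemma~\ref{lm:descent} gives $\hEx(F_\theta)\le(1-\eta)\hEx(F)+\eta\Phi(\theta)$. By Lemma~\ref{lm:dev}, for every $\theta\in\Theta$,
\begin{equation}\label{eq:star}
(1-\eta/8)\,\Ex(F_\theta)\le(1-7\eta/8)\,e_t+\eta\,\Phi(\theta)+2\xi .
\end{equation}
No predictor beats the Bayes risk, so the left side is nonnegative. Hence $\eta\Phi\ge-e_t-2\xi$ on $\Theta$.

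\textbf{2. The projected comparator.} Let $\varphi(s)=\Phi(g+s(g-\Pj g))$. We need to bound $\varphi(-1)=\Phi(\Pj g)$. We have no direct control of $\varphi'(0)$, so we use the value of $\varphi$ on the other side of $0$.

By Lemma~\ref{lm:psi}, $\varphi(0)\le a_t+1/n$ and $\varphi''\le18r$. The point $(1+\tau)g-\tau\Pj g$ lies in $\Theta$, so $\eta\varphi(\tau)\ge-e_t-2\xi$. The convexity of $s\mapsto9rs^2-\varphi(s)$, at the points $-1,0,\tau$, gives
\[
\varphi(-1)\le\Big(1+\frac1\tau\Big)\varphi(0)-\frac{\varphi(\tau)}\tau+9(1+\tau)\,r .
\]
With $\tau=4/\eta$, this yields
\[
\eta\,\Phi(\Pj g)\le2\eta(a_t+1/n)+\eta e_t/4+\xi+45\,r .
\]

\textbf{3. Putting things together.} Since $\Pj g\in\hh_t^k$ and $\|\Pj g\|\le B$, Step~3 of the scheme gives $\Phi(\theta_t)\le\Phi(\Pj g)+1/n$. Also $\theta_t\in\Theta$, because $\tau\ge5$. Apply \eqref{eq:star} to $\theta_t$:
\[
(1-\eta/8)\,e_{t+1}\le(1-5\eta/8)\,e_t+2\eta a_t+C\xi+45\,r .
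\]
Therefore $e_{t+1}\le(1-\eta/2)e_t+4\eta a_t+C\xi+90r$. By Lemma~\ref{lm:proj}, $90r\le\eta e_t/4+C(\bias^2+\xi)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

With probability at least $1-\delta$, Prop.~\ref{prp:round} holds in all $K$ rounds. We have $e_0\le\log k$ and $(1-\eta/4)^K\le e^{-T}=1/(kn)$. Unrolling the recursion gives
\[
e_K\le\frac1n+16\sum_{t<K}\frac\eta4\Big(1-\frac\eta4\Big)^{K-1-t}a_t+CT(\bias^2+\xi).
\]
Moreover $T\le\Lambda$ and $T\xi\le CT^3K\Lambda\,kM/n\le C\Lambda^6kM/n$.

If $\Ex(g)=0$, the softmax of $g$ equals $p^*$ almost surely, so every $a_t$ vanishes. This proves (i).

In general, $\E e^{-m\hEx(g)}\le1$. So the negative part of $\hEx(g)$ has mean at most $1/m$, and $\E a_t\le\Ex(g)+1/m$. The weights of the $a_t$ inside the sum add up to at most $1$. On the failure event, of probability at most $1/n$, we have $e_K\le2T$. Taking expectations proves (ii). \qed

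\section{Implementation}\label{app:cost}

\begin{proof}[Proof of Prop.~\ref{prp:cost}]
Each observation is compared only with itself and with the centers of its own and earlier rounds. This gives the number of kernel values. Evaluating $F_t$ on all the blocks costs $\widetilde O(nM)$.

\textbf{1. Selection, for (i).} Take $N=\lceil mR^2B^2/M\rceil$, and maintain the Cholesky factor of the Gram matrix of the centers. It is invertible, because accepted points have nonzero residuals. A trial costs $O(M^2)$, so selection costs $O(R^2B^2mM+M^2)$ per round.

\textbf{2. The fit, for (i).} By Lemma~\ref{lm:psi}, $\Psi$ is GSC with parameter $11R$, and $\|\nabla\Psi\|\le\sqrt2R$. Let $\theta_\nu$ minimize $\Psi+\frac\nu2\|\cdot\|^2$ on $\hh_t^k$. Start from $\nu=2R/B$, for which $\|\theta_\nu\|\le B$. Use Thm.~\ref{thm:mbr} to compute a point $\tilde\theta$ of accuracy $\frac12\min\{1/n,\nu B^2\}$. By strong convexity, $\|\tilde\theta-\theta_\nu\|\le B$. Return $\tilde\theta$ if $\|\tilde\theta\|\ge B$ or $\nu B^2\le1/n$. Otherwise halve $\nu$ and repeat.

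The monotonicity of $\nabla\Psi$ gives $\langle2\theta_\nu-\theta_{\nu/2},\theta_{\nu/2}-\theta_\nu\rangle\ge0$, hence $\|\theta_{\nu/2}\|\le2\|\theta_\nu\|$. We halve only when $\|\theta_\nu\|\le2B$. So $\|\theta_\nu\|\le4B$ and $\|\tilde\theta\|\le5B$ throughout. At termination, every $\theta\in\hh_t^k$ with $\|\theta\|\le B$ satisfies
\[
\Psi(\tilde\theta)\le\Psi(\theta)+\frac\nu2\big(B^2-\|\tilde\theta\|^2\big)+\frac1{2n}\le\Psi(\theta)+\frac1n .
\]
There are $O(\Lambda)$ values of $\nu$, hence $\widetilde O(1+RB)$ approximate Newton steps per round.

\textbf{3. One Newton step.} On each piece of \eqref{eq:psi}, $\psi_0''$ is a rational function of $e^u$, so $\psi_0'$ and $\psi_0''$ have closed forms. In the orthonormal coordinates given by the Cholesky factor, a gradient costs $\widetilde O(mM+M^2)$. The Hessian of $\Psi$ is $(\mathbf Z\mathbf U)^\top\mathbf Z\mathbf U$. Here $\mathbf Z$ is a $km\times kM$ matrix of weighted kernel values, and $\mathbf U$ is block diagonal with the inverse Cholesky factor in each block.

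A sparse embedding with $\widetilde O(M)$ rows and $\widetilde O(1)$ nonzero entries per column preserves all squared norms in the range of $\mathbf Z$ within a factor $1\pm1/8$, with a polylogarithmic dependence on the failure probability \cite{nn13}. Apply it to $\mathbf Z$ one row at a time, multiply by $\mathbf U$, and solve the sketched regularized system. This gives an approximate Newton step in time $\widetilde O(mM+M^3)$ and memory $\widetilde O(m+M^2)$. A union bound over the steps proves (i).

\textbf{4. Implementation (ii).} Take $N=\infty$. Maintain the residuals of all points of the block, and draw each center directly, with probability proportional to $\alpha_i\|(\Id-\Pj)\phi(x_i)\|^2$. This costs $O(mM^2)$. Then minimize $\Psi$ on the ball of radius $B$ by the ellipsoid method. It takes $\widetilde O(M^2)$ iterations, each of cost $\widetilde O(mM)$, since there are at most $\min\{m,M\}$ centers.
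\end{proof}

\section{Proofs of the lower bounds}\label{app:lower}

We use targets $g=(u,0)$ with $u\in\hh$, so that $\mathbb P(Y=1\mid x)=\sigma(u(x))$, where $u(x)=\langle u,\phi(x)\rangle$. The noise level is then $2\E\sigma'(u(X))$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We apply Assouad's method \cite[Ch.~2]{tsybakov09} on a set of inputs of nearly maximal volume.

\textbf{1. Two cases.} Let $D=\Gamma(B)$ in (i) and $D=\dd_n(B,v)$ in (ii). Set
\[
J=\lfloor\min\{D/3,n\}\rfloor\ge2,\qquad \rho=\inf\{\rho(V):\dim V<J\}.
\]
In (i) we have $B^2\rho^2\ge J$, which we call the \emph{margin case}. In (ii) we have $B\rho\sqrt{vn}+B^2\rho^2\ge2J$. So either we are in the margin case, or $B^2\rho^2<J\le B\rho\sqrt{vn}$. We call the latter the \emph{noise case}; it implies $J<vn$. In both cases $\rho>0$.

\textbf{2. The inputs.} The supremum of the Gram determinant over $J$-tuples of inputs is finite, and it is positive because $\rho>0$. Choose $x_1,\dots,x_J$ whose Gram matrix $\Gb$ attains at least half of it. Let $V_i$ be the span of the $\phi(x_j)$, $j\ne i$. Comparing with the tuples in which $x_i$ is replaced by another input gives
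\[
1/(\Gb^{-1})_{ii}=\dist(\phi(x_i),V_i)^2\ge\rho^2/2 .
\]
For $\varepsilon\in\{\pm1\}^J$, let $u_\varepsilon$ be the element of least norm with $u_\varepsilon(x_i)=\varepsilon_i$ for all $i$. For uniform $\varepsilon$, $\E\|u_\varepsilon\|^2=\Tr\Gb^{-1}\le2J/\rho^2$. Call $\varepsilon$ \emph{admissible} if $\|u_\varepsilon\|^2\le32J/\rho^2$. This has probability at least $15/16$.

\textbf{3. The margin case.} Give mass $1/n$ to each of $x_2,\dots,x_J$, and the remaining mass to $x_1$. Take $u=Lu_\varepsilon$. For admissible $\varepsilon$, $\|u\|\le6LB$. The noise level is at most $2e^{-L}\le1/n$. For $\la=1/(36nL^2B^2)$ we have $\la\|u\|^2\le1/n$. Using $L^2e^{-L/2}\le3$,
\[
\df_\la\le\Tr\Hb/\la\le72\,nL^2R^2B^2e^{-L}\le1 .
\]
Let $\widehat\varepsilon_i$ be the sign of the log-odds predicted at $x_i$. For $i\ge2$, the input $x_i$ is absent from the sample with probability at least $1/4$, and then $\varepsilon_i$ is independent of the sample. So $\mathbb P(\widehat\varepsilon_i\ne\varepsilon_i)\ge1/8$. By Pinsker's inequality, each such error adds at least $2(\sigma(L)-\frac12)^2/n\ge1/(4n)$ to the excess risk.

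\textbf{4. The noise case.} Let $X$ be uniform on $x_1,\dots,x_J$. Set $L_v=\log(6/v)\le L$ and $\Delta=\sqrt{J/(vn)}\le1$, and take $u=L_ve_0+\Delta u_\varepsilon$. For admissible $\varepsilon$,
\[
\Delta^2\|u_\varepsilon\|^2\le32J^2/(vn\rho^2)\le32B^2,
\]
so $\|u\|\le7LB$. On $[L_v-1,L_v+1]$ we have $v/66\le\sigma'\le v/2$. Hence the noise level is at most $v$.

Flipping $\varepsilon_i$ changes the law of the sample by at most $\frac nJ\cdot\frac v4(2\Delta)^2=1$ in Kullback--Leibler divergence, hence by at most $1/\sqrt2$ in total variation. Let $\widehat\varepsilon_i$ indicate on which side of $L_v$ the predicted log-odds at $x_i$ lie. Then $\mathbb P(\widehat\varepsilon_i\ne\varepsilon_i)\ge(1-1/\sqrt2)/2\ge1/8$. Each error adds at least $\frac1J\cdot\frac v{132}\Delta^2=1/(132n)$ to the excess risk.

\textbf{5. Conclusion.} In both cases, for uniform $\varepsilon$, the expected number of errors among $i=2,\dots,J$ is at least $(J-1)/8$. Inadmissible signs account for at most $(J-1)/16$ of it. So some admissible $\varepsilon$ has at least $(J-1)/16$ expected errors. For this $\varepsilon$,
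\[
\E\,\Ex(\widehat F)\ge\frac{J-1}{16\cdot132\,n}\ge c\min\{1,D/n\}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Prop.~\ref{prp:oblivious}]
Write $\phi(x)=e_0+e_x$, with $(e_j)_{j\ge0}$ orthonormal, so that $R^2=2$. Let $X$ be uniform on $\{1,\dots,J\}$, where $J=2M+2$. For $x_0\le J$, take $u=\log(2n)\,(2e_{x_0}-e_0)$. The log-odds are $\log(2n)$ at $x_0$ and $-\log(2n)$ elsewhere.

The norm is $B=\sqrt5\log(2n)$, and the noise level is at most $1/n$. The choice $V=\{0\}$ gives $\dd_n(B,1/n)=O(\log^2n)$. The first claim follows from Cor.~\ref{cor:noise}.

Now draw $x_0$ uniformly. The centers of an oblivious estimator are independent of $x_0$. So with probability at least $1/2$, $x_0$ is not a center. Some other $x'\le J$ is not a center either, and the estimator makes the same prediction at $x_0$ and $x'$. At one of them, it gives probability at most $1/2$ to the more likely label. By Pinsker's inequality, the excess risk is then at least $1/(4J)$. Its average over $x_0$ is thus at least $1/(8J)=1/(16(M+1))$.
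\end{proof}

\end{document}
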